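# One Comparison is Enough: A Short Proof of a Corrected Loss Bound for a Smart Grid Learning Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we revisit the main theorem of Le Cadre and Bedo's 2012 preprint on learning in the smart grid. It bounds the average partial loss of Hannan consistent providers by the value of a zero-sum game plus a disagreement term. As printed, the theorem is false: in a network with 1 producer and 2 providers, every pair of Hannan consistent strategies violates it. We amend the sign of the disagreement term, a repeated factor and the range of the disagreements, and we show that none of these three amendments can be dropped. For finite forecast sets, positive productions and fair penalties, we prove the amended theorem in a few lines, by comparing each provider with a single minimax forecast. The bound holds on every play and at every horizon, with the regrets as explicit terms. The same comparison gives a bound free of disagreements, and a guarantee for a grand coalition which minimizes its joint regret.

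**Keywords:** Distributed Learning; External Regret; Minimax Strategy; Coalition

## 1 Introduction

In this article, we look for a short explanation of what regret minimization guarantees to service providers who compete for renewable energy. The setting is that of Le Cadre and Bedo [8]. Providers forecast the needs of their microgrids and the output of the producers, then place orders accordingly. The loss of each provider is bounded by the sum of a *partial loss*, which involves only its own forecasts, and a term which involves its disagreements with the others.

The main result of [8], Theorem 5, compares the average sum of the partial losses with the value of a game against Nature. Its proof first studies the variations of the two terms and brackets the second one from both sides. It then transfers the regret bound to the partial losses, passes to product distributions, and concludes through the empirical frequencies of Nature's play, as in [3, Chapter 7]. We know of no other proof. All our remarks concern the first version of [8]; we have not examined its later revisions.

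**The printed statement is false, so what we prove is a corrected statement.** Two of the corrections concern slips in a formula. The third is substantial. Regret involves forecasts that a provider could have made, and the observed disagreements do not control these. When the observed disagreements already span the relevant range, our bound is that of [8] with the two slips removed.

Our proof fixes the comparison forecast before looking at the play. One estimate then suffices, with no intermediate lemma, no empirical frequencies and no independence between the providers. The underlying ideas are classical. Testing a regret bound against a minimax strategy is an argument of Freund and Schapire [5], [6]. Adding the players' regret inequalities against one fixed profile is the method of Blum et al. [2] and of Roughgarden [9]. What is specific here is that the minimax strategy can be taken to forecast the lowest production.

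The counterexample also reflects a known phenomenon. Energy is shared by proportional allocation, and in such games no-regret learning is known, under concavity assumptions, to approach the Nash equilibrium [1], [4]. In our example, the providers order more at equilibrium than the minimax strategy does.

Section 2 recalls the model. Section 3 contains the corrected theorem, its proof and its consequences. Section 4 presents the counterexample, whose verification is completed in the Appendix. Section 5 concludes.

### Notations

| Symbol | Meaning |
|---|---|
| $s_i$, $e_k$ | Provider $i\le n$, producer $k\le K$ |
| $\nu_i^s$, $\nu_k^e$ | Needs of $s_i$'s microgrid, production of $e_k$ |
| $S(t)$ | Total production $\sum_k\nu_k^e(t)$ |
| $m$, $M$ | Lowest and highest possible productions |
| $f_i^0$, $f_i^k$ | Forecasts of $\nu_i^s$ and $\nu_k^e$ made by $s_i$ |
| $(y,f_{-i})$ | Profile $f$ with $f_i$ replaced by $y$ |
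| $l_i^{(1)}$, $l_i^{(2)}$, $u_i$ | Partial loss, disagreement part, and their sum |
| $R_i(T)$ | External regret of $s_i$ for $u_i$ |
| $\Lambda_T$ | Average sum of the partial losses |
| $\tilde V_g$ | Value of the game with partial losses |

## 2 The model

### 2.1 Description of the agents

There are $n\ge2$ providers and $K\ge1$ producers. Needs lie in a finite set $\mathcal X_s\subset\mathbb R$. Productions lie in a finite set $\mathcal X_e\subset(0,\infty)$ with minimum $m$ and maximum $M$. Positivity is implicit in [8], where one divides by $m$.

Given penalty coefficients $\gamma_i,\tilde\gamma_i>0$, we set
$$\delta=\sum_j\frac1{\gamma_j\tilde\gamma_j},\qquad L(i)=1-\frac{n-1}{\delta\gamma_i\tilde\gamma_i},\qquad c_i=\frac{(n-1)L(i)}{\delta\tilde\gamma_i}.$$
Thus $\sum_iL(i)=1$. As in [8], penalties are *fair*, meaning that $L(i)\ge0$ for all $i$. In particular $c_i\ge0$. These assumptions hold throughout.

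### 2.2 Repeated game setting

At period $t$, on the basis of the past play, each provider chooses a forecast
$$f_i(t)=(f_i^0(t),f_i^1(t),\dots,f_i^K(t))\in\mathcal Y=\mathcal X_s\times\mathcal X_e^K,$$
and Nature (the meta-player of [8]) chooses $\nu(t)\in\mathcal X_s^n\times\mathcal X_e^K$. The index $k$ always ranges over $1,\dots,K$.

The forecasts determine $s_i$'s price, its share of $e_k$'s production and its shortfall:
$$p_i=\frac{f_i^0+\gamma_i}2,\qquad \alpha_{ki}=\frac{L(i)f_i^k}{\sum_jL(j)f_j^k},\qquad z_i=\nu_i^s-p_i-\sum_k\alpha_{ki}\nu_k^e .$$
Its utility is
$$\pi_i(f,\nu)=p_i(\nu_i^s-p_i)-c_i\sum_kf_i^k-\gamma_i\max\{z_i,0\}.$$

## 3 Distributed learning game

### 3.1 Losses, regret and value

The loss of $s_i$ is $l_i(f,\nu)=\pi_i^0(\nu)-\pi_i(f,\nu)$, where $\pi_i^0(\nu)$ is its utility when all forecasts are exact. This section uses only that $\pi_i^0$ depends on $\nu$ alone, which the decomposition in [8, Proposition 2] also requires.

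Let $g(x)=1-x/M$ for $x\ge0$ and $g(x)=1-x/m$ for $x<0$. This function is positive and decreasing on $[m-M,M-m]$, and $g(0)=1$. The *loss upper bound* of [8] is $u_i=l_i^{(1)}+l_i^{(2)}$, where
$$l_i^{(1)}(f_i,\nu)=\pi_i^0(\nu)+(\gamma_i-p_i)(\nu_i^s-p_i)+c_i\sum_kf_i^k, \tag{1}$$
$$l_i^{(2)}(f,\nu)=-\gamma_iL(i)\sum_k\frac{\nu_k^e}{\sum_jL(j)\,g(f_i^k-f_j^k)}. \tag{2}$$

The corresponding external regret is
$$R_i(T)=\sum_{t=1}^Tu_i(f(t),\nu(t))-\min_{y\in\mathcal Y}\sum_{t=1}^Tu_i\big((y,f_{-i}(t)),\nu(t)\big).$$
A strategy of $s_i$ is *Hannan consistent* if $\limsup_T R_i(T)/T\le0$ almost surely, whatever the other players do.

Finally, let
$$\Lambda_T=\frac1T\sum_{t=1}^T\sum_il_i^{(1)}(f_i(t),\nu(t)),\qquad \tilde V_g=\min_{Y}\max_\nu\sum_i\mathbb E\,l_i^{(1)}(Y_i,\nu).$$
The minimum is over the laws of independent random forecasts $Y_1,\dots,Y_n\in\mathcal Y$, and it is attained by compactness. Letting Nature randomize would not change the maximum.

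### 3.2 Analysis of the sum of the partial losses

Let $\underline D_{ss}(i)$ and $\overline D_{ss}(i)$ be the minimum and the maximum of $f_i^k(t)-f_j^k(t)$ over $t\le T$, $j\ne i$ and $k$. Theorem 5 of [8] asserts that Hannan consistent providers satisfy
$$\limsup_{T\to\infty}\,(\Lambda_T-\Psi_T)\le\tilde V_g \tag{3}$$
when $\Psi_T$ is taken to be
$$\frac1T\sum_{t=1}^T\sum_i\gamma_iL(i)\left(\frac1{g(\underline D_{ss}(i))}-\frac1{g(\overline D_{ss}(i))}\right)S(t)^2. \tag{4}$$
We have moved $\Psi_T$ inside the limit, since it depends on $T$. We amend (4) as follows.

- **(A1) Sign.** The two fractions are exchanged. Expression (4) is never positive. This comes from treating (2) as increasing in the disagreements, whereas it is nonincreasing.
- **(A2) Repeated factor.** $S(t)^2$ becomes $S(t)$. In [8] this factor appears both inside the function $\psi$ and next to it, although the estimates in the proof of Lemma 4 there produce it only once.
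- **(A3) Range.** The range is extended to contain the zero disagreement of $s_i$ with itself, which occurs in (2), and the disagreements that $s_i$ would have had by forecasting $m$. Its endpoints become
$$D_i^-=\min_{t\le T,\ j\ne i,\ k}\big(m-f_j^k(t)\big),\qquad D_i^+=\max\{0,\overline D_{ss}(i)\}.$$

Amendment (A3) changes nothing for a provider who has once forecast $m$ against a rival's $M$, and has once forecast at least as much as a rival. The amended term is
$$\Psi_T=\frac1T\sum_{t=1}^T\sum_i\psi_i\,S(t),\qquad \psi_i=\gamma_iL(i)\left(\frac1{g(D_i^+)}-\frac1{g(D_i^-)}\right). \tag{5}$$

**Theorem 1.** *With $\Psi_T$ given by (5), every play satisfies, at every horizon $T$,*
$$\Lambda_T\le\tilde V_g+\Psi_T+\frac1T\sum_iR_i(T).$$
*In particular, if all providers are Hannan consistent for their loss upper bounds, then (3) holds almost surely with this $\Psi_T$, whatever Nature does.*

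**Proof of Theorem 1.** Fix the play, and let $Y$ attain $\tilde V_g$, so that
$$\sum_i\mathbb E\,l_i^{(1)}(Y_i,\nu)\le\tilde V_g\quad\text{for every }\nu. \tag{6}$$
Lowering a production forecast does not increase (1), so we may take $Y_i^k=m$ for all $i$ and $k$. For every value of $Y_i$, the definition of $R_i(T)$ gives
$$\sum_tl_i^{(1)}(f_i(t),\nu(t))\le R_i(T)+\sum_tl_i^{(1)}(Y_i,\nu(t))+\sum_t\Big[l_i^{(2)}\big((Y_i,f_{-i}(t)),\nu(t)\big)-l_i^{(2)}(f(t),\nu(t))\Big]. \tag{7}$$
Each denominator in (2) is a weighted average of values of the decreasing function $g$. It is therefore at most $g(D_i^-)$ at $(Y_i,f_{-i}(t))$, and at least $g(D_i^+)$ at $f(t)$. Hence the bracket is at most $\psi_iS(t)$. Sum (7) over $i$, take the expectation over $Y$, apply (6) and divide by $T$. $\square$

Comparing with the highest production instead removes the disagreements altogether.

**Proposition 2.** *Every play satisfies, at every horizon $T$,*
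$$\Lambda_T\le\tilde V_g+K(M-m)\sum_ic_i+\frac1T\sum_iR_i(T).$$

**Proof of Proposition 2.** In (7), raise every $Y_i^k$ from $m$ to $M$. This adds $K(M-m)c_i$ to $l_i^{(1)}(Y_i,\nu)$. Since $M\ge f_i^k(t)$, each denominator in (2) is no larger at $(Y_i,f_{-i}(t))$ than at $f(t)$. The bracket is thus nonpositive, and we conclude as before. $\square$

To return to the true losses, we need energy shortage at the forecasts actually played.

**Corollary 3.** *If $z_i\ge0$ for every provider at every period, then, with $\Psi_T$ given by (5),*
$$\frac1T\sum_{t,i}l_i(f(t),\nu(t))\le\tilde V_g+\Psi_T+\frac1T\sum_{t,i}l_i^{(2)}(f(t),\nu(t))+\frac1T\sum_iR_i(T).$$

**Proof of Corollary 3.** When $z_i\ge0$, we have $l_i=l_i^{(1)}-\gamma_i\sum_k\alpha_{ki}\nu_k^e$. Since $m\le f_i^k\le M$,
$$\frac{f_j^k}{f_i^k}=1-\frac{f_i^k-f_j^k}{f_i^k}\le g(f_i^k-f_j^k).$$
Hence $\alpha_{ki}\ge L(i)\big/\sum_jL(j)g(f_i^k-f_j^k)$, and so $l_i\le u_i$. Now apply Theorem 1. $\square$

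### 3.3 Collaborative learning strategy

Section 4 will show that agreement between the providers is not enough to secure $\tilde V_g$. It is enough if they also learn as a single player.

**Definition 4.** A profile $f$ is *aligned* if $f_1^k=\dots=f_n^k$ for $k=1,\dots,K$. The *joint regret* of the grand coalition is
$$R_C(T)=\sum_{t,i}u_i(f(t),\nu(t))-\min_{f\text{ aligned}}\sum_{t,i}u_i(f,\nu(t)).$$

**Proposition 5.** *If every $f(t)$ is aligned, then $\Lambda_T\le\tilde V_g+R_C(T)/T$. If moreover $z_i\ge0$ for every provider at every period, then*
$$\frac1T\sum_{t,i}l_i(f(t),\nu(t))\le\tilde V_g-\frac1T\sum_{t,i}\gamma_iL(i)S(t)+\frac{R_C(T)}T.$$

**Proof of Proposition 5.** On aligned profiles, $l_i^{(2)}(f,\nu(t))=-\gamma_iL(i)S(t)$, so these terms cancel in $R_C(T)$. The profile $Y$ in the proof of Theorem 1 is aligned. Comparing with it and applying (6) gives the first bound. The second follows from $l_i\le u_i$. $\square$

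When the joint regret is sublinear, this yields asymptotically the bound announced in [8, Proposition 9].

## 4 Illustration

### 4.1 Payoff functions

We take
$$n=2,\quad K=1,\quad(\gamma_1,\gamma_2)=(1,2),\quad(\tilde\gamma_1,\tilde\gamma_2)=(2,1),\quad\mathcal X_s=\{5\},\quad\mathcal X_e=\{1,2\}.$$
Then $\delta=1$, $L(i)=1/2$ and $c_i=\gamma_i/4$, so penalties are fair. We always have $z_i\ge\frac32-\frac43>0$. The shortage condition (14) of [8] also holds, since $5\ge\gamma_i+2$.

Only the production has to be forecast, so we write $\nu$ and $f_i$ for the production and its forecasts. Equation (1) becomes
$$l_i^{(1)}(f_i,\nu)=\frac{\gamma_i}4(f_i+\nu),\qquad\text{whence}\qquad\tilde V_g=\frac34(1+2)=\frac94 .$$
The denominator in (2) equals $3/2$, $1$ or $3/4$ according as $f_i-f_j$ equals $-1$, $0$ or $1$. For $\nu=2$, the values of $u_i/\gamma_i$ are therefore:

| | $f_j=1$ | $f_j=2$ |
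|---|---|---|
| $f_i=1$ | $-1/4$ | $1/12$ |
| $f_i=2$ | $-1/3$ | $0$ |

Forecasting $1$ costs exactly $\gamma_i/12$ more than forecasting $2$, whatever the rival does.

### 4.2 Results

**Proposition 6.** *In this network, let Nature always choose the highest production.*

1. *Every pair of Hannan consistent strategies gives $\Lambda_T\to3>\tilde V_g$ almost surely. Hence (3) fails for the printed term (4), and still fails if only (A2) and (A3) are made.*
2. *If $\mathcal X_e$ is replaced by $\{\varepsilon,2\varepsilon\}$ with $0<\varepsilon<1/12$, then (3) fails if only (A1) and (A3) are made.*
3. *There are Hannan consistent strategies under which the providers never disagree on this sequence. For them, (3) fails if only (A1) and (A2) are made.*

**Proof of Proposition 6.** See the Appendix.

The excess $3-\frac94$ equals $K(M-m)\sum_ic_i$, so the constant in Proposition 2 is attained here.

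The example also shows the benefit of collaboration. On this sequence, individually consistent providers forecast exactly in all but $o(T)$ periods, so their average total loss tends to $0$. By Proposition 5, an aligned coalition with sublinear joint regret has asymptotic average total loss at most $\frac94-3=-\frac34$.

## 5 Conclusion

The bound of Le Cadre and Bedo does not hold as printed. Once its disagreement term is amended, it follows from one comparison with a minimax strategy that forecasts the lowest production. That strategy is aligned, so it also yields their guarantee for the grand coalition, under energy shortage and provided that the coalition minimizes its joint regret.

## Appendix

### Proof of Proposition 6

We use Hannan's theorem [7], [3, Chapter 4]. It states that a player with finitely many actions and bounded losses, who learns the loss of each action after each period, has a randomized strategy whose regret $R(T)$ satisfies $\limsup R(T)/T\le0$ almost surely against any opponents. In particular, Hannan consistent strategies exist here.

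*Part 1.* Let $N_i(T)$ count the periods $t\le T$ in which $f_i(t)=1$. By the table, $R_i(T)=\gamma_iN_i(T)/12$. Hannan consistency thus forces $N_i(T)=o(T)$ almost surely, and
$$\Lambda_T=3-\frac1{4T}\sum_i\gamma_iN_i(T)\longrightarrow3.$$
Without (A1), the disagreement term is nonpositive, because $1/g$ is increasing. Then (3) would give $3\le\frac94$.

*Part 2.* The rescaling preserves shortage and the values of $g$ at the disagreements. It multiplies $l_i^{(1)}$, $l_i^{(2)}$ and $\tilde V_g$ by $\varepsilon$. By Part 1, $\Lambda_T-\tilde V_g\to3\varepsilon/4$. With the factor $S(t)^2$ retained, the disagreement term is at most
$$\frac32\Big(2-\frac12\Big)(2\varepsilon)^2=9\varepsilon^2<\frac{3\varepsilon}4 .$$

*Part 3.* Let each provider forecast $2$ until it has observed a production equal to $1$, and then start a Hannan consistent strategy afresh. By the table, it has no regret over the periods before the first production equal to $1$, whatever its rival does. That period adds a bounded amount, and regret is subadditive over consecutive time intervals. The strategy is therefore Hannan consistent against all opponents.

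When the production is always $2$, both providers always forecast $2$. Then $\underline D_{ss}(i)=\overline D_{ss}(i)=0$, so without (A3) the disagreement term vanishes, whereas $\Lambda_T=3$. $\square$

### A remark on the benchmark

One might read $\pi_i^0$ in [8] as making only $s_i$'s forecasts exact, although $l_i^{(1)}$ would then depend on the rivals' forecasts. This reading does not rescue the printed theorem. In our network it gives
$$l_i^{(1)}=\gamma_i\left(\frac{f_i-\nu}4+\frac{\nu^2}{\nu+f_j}\right),\qquad j\ne i.$$
The regrets are unchanged, and again $\Lambda_T\to3$. The profile $(f_1,f_2)=(2,1)$ has total partial loss $17/12$ for $\nu=1$ and $17/6$ for $\nu=2$. The value is thus at most $17/6<3$, and Parts 1 and 3 of Proposition 6 remain valid.

## References

[1] Ben Mazziane Y., Mboulou Moutoubi C.-M., Altman E., De Pellegrini F., Learning in Proportional Allocation Auctions Games, arXiv:2603.25303, 2026

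[2] Blum A., Hajiaghayi M., Ligett K., Roth A., Regret Minimization and the Price of Total Anarchy, in proc. of ACM STOC, 2008

[3] Cesa-Bianchi N., Lugosi G., Prediction, Learning, and Games, Cambridge University Press, 2006

[4] Even-Dar E., Mansour Y., Nadav U., On the Convergence of Regret Minimization Dynamics in Concave Games, in proc. of ACM STOC, 2009

[5] Freund Y., Schapire R. E., Game Theory, On-line Prediction and Boosting, in proc. of COLT, 1996

[6] Freund Y., Schapire R. E., Adaptive Game Playing Using Multiplicative Weights, Games and Economic Behavior, vol.29, pp.79–103, 1999

[7] Hannan J., Approximation to Bayes Risk in Repeated Play, Contributions to the Theory of Games, vol.3, pp.97–139, 1957

[8] Le Cadre H., Bedo J.-S., Distributed Learning versus Information Sharing in the Smart Grid: A Learning Game Approach (manuscript title: Collaborative Learning is Better), preprint hal-00740893v1, 2012

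[9] Roughgarden T., Intrinsic Robustness of the Price of Anarchy, Journal of the ACM, vol.62, 2015
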